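\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Q{{\mathsf Q}}

\begin{document}
\title{De Finetti's dividend problem for dependent light-tailed risks:\\ a sharp bound at small discount rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several insurance companies with dependent compound Poisson claims pay dividends until the first of them is ruined. We assume Cram\'er's condition and let the discount rate $q$ tend to zero. We prove a lower bound for the cost of every dividend strategy and construct a strategy that attains it. This gives the optimal value, which is of order $1/q$, up to an additive $o(1)$. Every strategy of this accuracy follows, asymptotically, the same explicit constant barriers. They are the same for all fixed initial reserves, and they depend only on the marginal laws unless two of the risk processes are exactly proportional. For two companies with common claims we find the limiting loss of the impulse scheme of Czarna and Palmowski without transaction costs. We also show that, when the two premium rates approach each other, dependence moves the barriers as long as the rates differ by $O(1/\sqrt{\log(1/q)})$, and we compute the shift. An example shows that for heavy-tailed claims dependence changes the leading order of the cost.
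\end{abstract}

\section{Introduction}

A standard model for the reserves of $n$ insurance companies with a common owner is
\[
X_i(t)=u_i+c_it-S_i(t)\quad(i=1,\dots,n),\qquad S(t)=\sum_{k=1}^{N_t}U^{(k)} .
\]
Here $u_i\ge0$, $N$ is a Poisson process of rate $\lambda$, and the $U^{(k)}$ are independent copies of a vector $U\in[0,\infty)^n$, independent of $N$. The portfolios are independent when at most one coordinate of $U$ is nonzero. At the other extreme is the proportional reinsurance model
\begin{equation}\label{prop}
n=2,\qquad U_1=U_2,\qquad d:=c_1-c_2>0 .
\end{equation}

A strategy is an adapted, left-continuous, coordinatewise nondecreasing process $L$ with $L(0)=0$. The controlled reserves are $Y=X-L$, and the ruin time is $\sigma=\inf\{t:\min_iY_i(t)<0\}$. Only a claim may cause ruin: we require $\min_iY_i(\sigma)<0$ on $\{\sigma<\infty\}$. Writing $\bar x=x_1+\dots+x_n$, we put
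\[
V_L(u)=\E_u\int_{[0,\sigma)}e^{-qt}\,d\bar L(t),\qquad V(u)=\sup_LV_L(u),\qquad \Gamma=\sup_{u\ge0}\,(V(u)-\bar u).
\]
Thus $\Gamma$ is the best value net of the capital invested.

Czarna and Palmowski \cite{CP} asked how dependence between two portfolios affects the optimal dividend policy. In model (\ref{prop}) they evaluated two kinds of control, a linear barrier and an impulse scheme. They observed numerically that the best linear barrier changes with the initial reserves, and they left other dependence structures open. Liu and Cheung \cite{LC} made a similar observation for pairs of constant barriers. Azcue, Muler and Palmowski \cite{AMP} showed that the linear barrier is not optimal, characterized $V$ as the smallest viscosity supersolution of a Hamilton--Jacobi--Bellman equation, and solved the case $d=0$. For $d>0$ they computed the optimal strategy by the numerical scheme of \cite{AM}, which covers general $n$. Other notions of ruin are treated in \cite{AAM,SH}.

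For one company with exponential claims the optimal barrier is explicit, and its logarithmic growth as $q\downarrow0$ can be read off the formula. Other one-dimensional approximations are studied in \cite{CY,GSS}. For $n\ge2$ we know of no earlier expansion of $V$ in $q$ outside the cases that reduce to one dimension.

In this paper we determine how much any strategy can achieve as $q\downarrow0$. Except in Section \ref{sec:heavy} we assume that for each $i$ there is $R_i>0$ such that
\begin{equation}\label{C}
\mu_i:=c_i-\lambda\E U_i>0,\qquad \lambda(\E e^{R_iU_i}-1)=c_iR_i,\qquad \E e^{rU_i}<\infty\ \text{ for some }r>R_i .
\end{equation}
Let
\[
\mu=\sum_i\mu_i,\qquad s_i^2=\lambda\E U_i^2,\qquad v_i=\lambda\E[U_ie^{R_iU_i}]-c_i,\qquad C_i=\mu_i/v_i .
\]
Write $i\sim j$ if $R_iU_i=R_jU_j$ a.s. This means that $X_i-u_i$ and $X_j-u_j$ are proportional. Define
\begin{equation}\label{w}
w_i=\mu_i\Big/\sum_{j\sim i}\mu_j
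\end{equation}
and
\begin{equation}\label{b}
b_i=\frac1{R_i}\log\frac{w_i\,\mu\,\mu_i\,C_iR_i^2}{q^2},\qquad
B=\sum_{i=1}^n\Big(b_i+\frac1{R_i}-\frac{s_i^2}{2\mu_i}\Big),\qquad G=\frac\mu q-B .
\end{equation}

We prove that the cost $\bar u+\mu/q-V_L(u)$ is at least $B-o(1)$, uniformly in $u$ and $L$ (Theorem \ref{T1}). The bound is attained, so $\Gamma=G+o(1)$. For each fixed $u$ we also find $V(u)$ up to $o(1)$, and show that every strategy of this accuracy pays essentially at the levels $b_i$ (Theorem \ref{T2}).

These levels do not involve $u$. If no two processes are proportional, then all $w_i=1$ and the levels involve only the marginal laws. In particular, they are the same in model (\ref{prop}), where $R_1>R_2$, as for independent portfolios. So the influence of the initial reserves and of the dependence on the payment levels vanishes in the limit. This does not contradict the computations in \cite{CP,LC}, which concern a fixed $q$ and restricted classes of strategies.

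The bound is proved in Section \ref{sec:bound}, and the matching strategy is built in Section \ref{sec:barrier}. Section \ref{sec:impulse} gives the limiting amount by which the impulse scheme of \cite{CP} can be improved. Section \ref{sec:dep} describes two situations in which dependence does matter, and Section \ref{sec:concl} concludes.

\section{A lower bound for the cost of a strategy}\label{sec:bound}

Unless stated otherwise, limits are taken as $q\downarrow0$. Put $\ell=\log(1/q)$ and $T=\ell^2$, and let $e_q$ be an independent exponential time of rate $q$. The filtration is right-continuous. Inequalities, maxima and minima of vectors are coordinatewise.

Let $\tau_i$ be the ruin time of $X_i$, and $\tau=\min_i\tau_i$. Put $\psi_i(x)=\P_x(\tau_i<\infty)$, $\psi(y)=\P_y(\tau<\infty)$ and $\varphi=1-\psi$, for all real starting points. Lundberg's inequality and Cram\'er's theorem (see \cite{AA}) state that
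\begin{equation}\label{CL}
h_i(x):=e^{R_ix}\psi_i(x)\le1,\qquad \lim_{x\to\infty}h_i(x)=C_i .
\end{equation}
A long initial period without claims shows that $\varphi(y)\ge\varphi(0)>0$ for $y\ge0$. Since $\psi_i(x)\le e^{-R_ix/2}$, there is $\gamma>0$ such that for all $y$ and $t$,
\begin{equation}\label{late}
\P_y(t<\tau<\infty)\le\sum_i\E_0e^{-R_iX_i(t)/2}\le ne^{-\gamma t}.
\end{equation}
In particular $\tau$ and $S(\tau)$ have all moments on $\{\tau<\infty\}$.

We have $V_L(u)=\E\bar L(\sigma\wedge e_q)$, and optional stopping gives $\E\bar X(\sigma\wedge e_q)=\bar u+(\mu/q)\P(e_q<\sigma)$. This yields the usual splitting into a cost of holding reserves and a cost of ruin:
\begin{equation}\label{cost}
V_L(u)=\bar u+G-q\,\E\int_0^\sigma e^{-qt}(\bar Y(t)-B)\,dt-\E\big[e^{-q\sigma}(G+\bar Y(\sigma))\big].
\end{equation}
As $Y(\sigma-)\ge0$, the quantity $-\bar Y(\sigma)$ is at most the total size of the last claim. Hence for every event $E$,
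\begin{equation}\label{deficit}
\E[e^{-q\sigma}\bar Y(\sigma);E]\ge-\ell^2\,\E[e^{-q\sigma};E]-\frac\lambda q\E[\bar U;\bar U>\ell^2],
\end{equation}
and the last term is $o(1)$.

We need two lemmas. For two non-proportional processes and $y$ on a ray, the first is contained in Avram, Palmowski and Pistorius \cite[Th.~3]{APP}.

\begin{lem}\label{Lruin}
With the weights (\ref{w}), as $\min_iy_i\to\infty$,
\begin{equation}\label{H}
\psi(y)\ge(1-o(1))\sum_iw_iC_ie^{-R_iy_i}.
\end{equation}
\end{lem}

\begin{proof}
Let $\Q_i$ have density $e^{R_i(S_i(t)-c_it)}$ on $\mathcal F_t$. For $A\in\mathcal F_t$ the Markov property gives
\begin{equation}\label{tilt}
\P_y(A,\tau_i<\infty)\ge\E_y[\psi_i(X_i(t));A]=e^{-R_iy_i}\,\E_y^{\Q_i}[h_i(X_i(t));A].
\end{equation}
Under $\Q_i$ the process $S$ is compound Poisson with L\'evy measure $\lambda e^{R_ix_i}\P(U\in dx)$. Two of these measures coincide exactly when $i\sim j$. Fix $\varepsilon>0$. By the law of large numbers there are $t$ and disjoint events determined by $S$ on $[0,t]$, one for each equivalence class, such that the event of the class of $i$ has $\Q_i$-probability at least $1-\varepsilon$. By (\ref{CL}) and (\ref{tilt}), for $\min_iy_i$ large,
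\[
\psi(y)\ge(1-2\varepsilon)\sum_{\text{classes }J}\ \max_{i\in J}C_ie^{-R_iy_i}.
\]
The weights sum to one in each class, so (\ref{H}) follows.
\end{proof}

Let $\mathcal A_if(x)=c_if'(x)+\lambda\E[f(x-U_i)-f(x)]$, and define
\[
f_i(x)=\frac{e^{-R_ix}-1+R_ix-R_i^2x^2/2}{\mu_iR_i^2}\,\mathbf 1_{\{x\le0\}},\qquad
\eta_i(x)=\mathcal A_if_i(x)+x-\frac1{R_i}+\frac{s_i^2}{2\mu_i}.
\]

\begin{lem}\label{Lf}
The function $f_i$ is convex and of class $\mathcal C^2$, with $f_i'<0$ on $(-\infty,0)$ and $0\le f_i(x)\le e^{-R_ix}/(\mu_iR_i^2)$. The function $\eta_i$ vanishes on $(-\infty,0]$ and is strictly increasing on $[0,\infty)$.
\end{lem}

\begin{proof}
The claims about $f_i$ are immediate. The operator $\mathcal A_i$ annihilates $e^{-R_ix}$ and maps a quadratic polynomial $P$ to $\mu_iP'+s_i^2P''/2$. Jumps are downward, so this gives $\eta_i=0$ on $(-\infty,0]$. As $\eta_i\in\mathcal C^1$, also $\eta_i'(0)=0$. On $[0,\infty)$ the function $\eta_i$ is $\lambda\E f_i(x-U_i)$ plus an affine function. It is therefore convex there, with $\eta_i''(0+)=\lambda\E f_i''(-U_i)=c_iR_i/\mu_i>0$.
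\end{proof}

We now measure how far a strategy is from the barriers $b$. For $\varepsilon>0$ let $L_i^\varepsilon$ be the part of $L_i$ taken from reserves below $b_i-\varepsilon$:
\[
L_i^\varepsilon(t)=\int_0^t\mathbf 1_{\{Y_i<b_i-\varepsilon\}}\,dL_i^{\rm c}+\sum_{s<t}\big(Y_i(s)\wedge(b_i-\varepsilon)-Y_i(s+)\wedge(b_i-\varepsilon)\big),
\]
where $L_i^{\rm c}$ is the continuous part. Put
\[
D_\varepsilon(L)=\sum_i\Big(\P(Y_i(e_q)>b_i+\varepsilon,\ e_q<\sigma)+q\,\E L_i^\varepsilon(\sigma\wedge e_q)\Big).
\]
So $D_\varepsilon(L)\to0$ says that each company spends a vanishing fraction of discounted time above $b_i+\varepsilon$, and pays only $o(1/q)$ from below $b_i-\varepsilon$.

\begin{Thm}\label{T1}
Assume (\ref{C}) and use the weights (\ref{w}). For every $\varepsilon>0$ there is $\kappa>0$ such that, uniformly in $u\ge0$, in the strategy $L$ and in $t_0\in[0,T]$,
\begin{equation}\label{main}
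V_L(u)\le\bar u+G-\E\big[e^{-q\sigma}(G+\bar Y(\sigma));\sigma\le t_0\big]-\kappa D_\varepsilon(L)+o(1).
\end{equation}
In particular, $t_0=0$ gives $\bar u+\mu/q-V_L(u)\ge B+\kappa D_\varepsilon(L)-o(1)$.

The same holds if $c=c(q)$ converges to a vector satisfying (\ref{C}), and the $w_i$ in (\ref{b}) are any positive constants for which (\ref{H}) holds uniformly on $\{y:y_i\ge b_i-2\ell^{2/3}\text{ for all }i\}$.
\end{Thm}

\begin{proof}
By Lemma \ref{Lruin} it suffices to prove the last statement. All constants below are locally uniform in $c$. Fix $\delta\in(0,\varepsilon/2)$, let $r=\min_iR_i$, and put
\[
F(y)=\sum_if_i(y_i-b_i+\delta),\qquad
H(y)=\sum_i\frac{e^{-R_i(y_i-b_i)}}{\mu_iR_i^2}=\frac\mu{q^2}\sum_iw_iC_ie^{-R_iy_i}.
\]
By Lemma \ref{Lf}, $0\le F\le e^{-r\delta}H$. Whatever the dependence, the generator $\mathcal A$ of $X$ satisfies
\begin{equation}\label{AF}
\bar y-B=-\mathcal AF(y)+\sum_i\eta_i(y_i-b_i+\delta)-n\delta .
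\end{equation}
We use (\ref{AF}) while all reserves are high, and charge each drop of a reserve to the cost of ruin.

{\bf Step 1: splitting the time axis.}
Let $a_i=b_i-\ell^{1/3}$ and $\mathcal O=\{y:y_i>a_i\text{ for all }i\}$. Set $\rho_0=t_0$ and, as long as $\rho_k<\sigma$,
\[
\theta_k=\inf\{t\ge\rho_k:Y(t)\notin\mathcal O\}\le\sigma,\qquad\rho_{k+1}=\theta_k+T .
\]
Let $Z_k=Y(\theta_k)$ if $Y(\theta_k)\notin\mathcal O$. Otherwise the exit is caused by a lump payment, and we let $Z_k=Y(\theta_k+)\vee a$. In both cases $Z_k\notin\mathcal O$ and $Y(\theta_k+)\le Z_k\le Y(\theta_k)$. Define the finite quantities
\[
M=\frac\mu q\sum_k\E[e^{-q\theta_k}\psi(Z_k);\rho_k<\sigma],\qquad M'=q\sum_k\E[e^{-q\theta_k};\rho_k<\sigma].
\]
Some coordinate of $Z_k\vee a$ equals that of $a$, so (\ref{H}) gives
\begin{equation}\label{MM}
\psi(Z_k)\ge\psi(Z_k\vee a)\ge{\rm const}\cdot q^2e^{r\ell^{1/3}},\qquad\text{and hence}\qquad \ell^3M'\le o(1)M .
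\end{equation}

{\bf Step 2: the cost of ruin.}
For $t>\theta_k$ we have $Y(t)\le Z_k+X(t)-X(\theta_k)$. So on $\{\rho_k<\sigma,\theta_k<\infty\}$, by (\ref{late}) and (\ref{MM}),
\[
\P(\sigma\le\rho_{k+1}\mid\mathcal F_{\theta_k})\ge\psi(Z_k)-ne^{-\gamma T}\ge(1-o(1))\psi(Z_k).
\]
The events $\{\rho_k<\sigma\le\rho_{k+1}\}$ are disjoint, $qT\to0$, and $G-\ell^2\sim\mu/q$. With (\ref{deficit}) we obtain
\begin{equation}\label{s2}
\E[e^{-q\sigma}(G+\bar Y(\sigma));\sigma>t_0]\ge(1-o(1))M-o(1).
\end{equation}

{\bf Step 3: the intervals $[\rho_k,\theta_k)$.}
Such an interval is empty outside $E_k=\{\rho_k<\sigma,\ Y(\rho_k)\in\mathcal O\}$. On $E_k$ apply Dynkin's formula to $e^{-qt}F(Y(t))$ from $\rho_k$ to $\theta_k$, ending at the point $Z_k$. This is justified because $F$ is bounded on $\mathcal O$, and after a claim $U$ it is at most the integrable variable $H(a-U)$. In fact $\sup_{\mathcal O}qF=o(1)$.

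Choose $\kappa>0$ smaller than all $\eta_i(\varepsilon)$ and $|f_i'(-\varepsilon/2)|$; it does not depend on $\delta$. Dividends can only increase $F(Y)$, and they increase it by at least $\kappa\sum_idL_i^\varepsilon$. Let $D'$ be the part of $D_\varepsilon(L)$ that comes from the intervals $[\rho_k,\theta_k)$. Using (\ref{AF}) and dropping the nonnegative initial terms, we get
\begin{equation}\label{s3}
q\sum_k\E\Big[\int_{\rho_k}^{\theta_k}e^{-qt}(\bar Y-B)\,dt;E_k\Big]\ge\kappa D'-n\delta-o(1)-q\sum_k\E[e^{-q\theta_k}F(Z_k);E_k].
\end{equation}

If every coordinate of $Z_k-a$ is at least $-\ell^{2/3}$, then (\ref{H}) gives $F(Z_k)\le(e^{-r\delta}+o(1))\mu q^{-2}\psi(Z_k)$. Otherwise, on $E_k$, a claim $U$ with $\bar U>\ell^{2/3}$ arrives at $\theta_k$, and $Z_k\ge a-U$. Summing over all such claims yields
\begin{equation}\label{s3b}
q\sum_k\E[e^{-q\theta_k}F(Z_k);E_k]\le(e^{-r\delta}+o(1))M+\lambda\E[H(a-U);\bar U>\ell^{2/3}].
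\end{equation}
By (\ref{C}) and H\"older's inequality, the last term is at most $\exp\{O(\ell^{1/3})-{\rm const}\cdot\ell^{2/3}\}=o(1)$.

{\bf Step 4: the remaining intervals.}
The rest of $[0,\sigma)$ is covered by $[0,t_0)$ and the intervals $[\theta_k,\rho_{k+1})$, each of length at most $T$. Before ruin $\bar Y-B\ge-B=-O(\ell)$. Also $L_i^\varepsilon$ grows by at most $b_i+c_iT$ on such an interval, because $Y_i\wedge(b_i-\varepsilon)$ stays in $[0,b_i]$ and only premiums raise it. So these intervals contribute at least $-O(\ell^3)(M'+q)$ to the holding cost in (\ref{cost}), and at most $O(\ell^2)(M'+q)$ to $D_\varepsilon(L)$. By (\ref{MM}) both errors are $o(1)M+o(1)$.

Together with (\ref{s2})--(\ref{s3b}) this shows that
\begin{multline*}
q\,\E\int_0^\sigma e^{-qt}(\bar Y-B)\,dt+\E[e^{-q\sigma}(G+\bar Y(\sigma));\sigma>t_0]\\
\ge\kappa D_\varepsilon(L)+(1-e^{-r\delta}-o(1))M-n\delta-o(1).
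\end{multline*}
The coefficient of $M$ is positive for small $q$, and $\delta$ is arbitrarily small. Now (\ref{cost}) gives (\ref{main}).
\end{proof}

\section{Barrier control}\label{sec:barrier}

Let $L^b_i(t)=\sup_{s<t}(X_i(s)-b_i)^+$, so that each company reflects its own reserves at $b_i$. Let $\Phi_i$ be the inverse of the Laplace exponent $c_i\theta+\lambda(\E e^{-\theta U_i}-1)$, $\theta\ge0$, evaluated at $q$ when no argument is shown. The supremum of $X_i-u_i$ on $[0,e_q]$ is exponential with rate $\Phi_i$ (see \cite{Kyp}), and Taylor's formula gives
\begin{equation}\label{Phi}
\frac1{\Phi_i}=\frac{\mu_i}q+\frac{s_i^2}{2\mu_i}+O(q),\qquad\frac{\Phi_i'}{\Phi_i}=\frac1q-\frac{s_i^2}{2\mu_i^2}+O(q).
\end{equation}

\begin{lem}\label{Lb}
We have $V_{L^b}(b)\ge\bar b+G-o(1)$. For fixed $u\ge0$,
\[
V_{L^b}(u)\ge\bar u+\varphi(u)G+\E_u[\mu\tau-\bar X(\tau);\tau<\infty]-o(1).
\]
\end{lem}

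\begin{proof}
If ruin is ignored, the value of $L^b$ from $y\le b$ is $g(y)=\sum_ie^{-\Phi_i(b_i-y_i)}/\Phi_i$. By the strong Markov property,
\begin{equation}\label{Vb}
V_{L^b}(u)=g(u)-\E_u[e^{-q\sigma}g(Y(\sigma))],\qquad u\le b.
\end{equation}
Put $m=\sum_i1/R_i$ and $G'=g(b)-\bar b$. Then $G'=G+m+o(1)$ by (\ref{Phi}), and
\begin{equation}\label{g}
G'+\bar y\le g(y)\le G'+\bar y+O(q)|b-y|^2,\qquad 0\le g(y)\le g(b)\sim\mu/q .
\end{equation}

Call a claim \emph{fatal for $i$} if it arrives when $Y_i=b_i$, and $Y_i$ then becomes negative before returning to $b_i$. A claim arriving when $Y_i=b_i$ is fatal with a probability $p_i$ that satisfies $\E\psi_i(b_i-U_i)=p_i+(1-p_i)\psi_i(b_i)$. By (\ref{CL}) and dominated convergence, $\lambda p_i\sim c_iR_iC_ie^{-R_ib_i}=O(q^2)$. From any starting point in $(-\infty,b_i]$, the expected time that $Y_i$ spends at $b_i$ before $e_q$ is at most $1/(c_i\Phi_i)$, with equality from $b_i$. So the expected number of claims before $e_q$ that are fatal for $i$ is at most
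\begin{equation}\label{fatal}
\frac{\lambda p_i}{c_i\Phi_i}\sim\frac q{\mu w_iR_i}.
\end{equation}

Within an equivalence class, $R_ib_i$ and $R_i(X_i-u_i)$ do not depend on $i$. Hence a member with the smallest $R_iu_i$ is ruined no later than the others, and we need to count fatal claims only for one such member of each class. For it, $1/(w_iR_i)=\sum_{j\sim i}1/R_j$, so the bounds (\ref{fatal}) add up to $(1+o(1))mq/\mu$. In particular
\begin{equation}\label{suff}
\P_b(\sigma<e_q)\le(1+o(1))\,mq/\mu .
\end{equation}
By (\ref{Vb}), $V_{L^b}(b)\ge g(b)\P_b(\sigma>e_q)\ge\bar b+G'-m-o(1)$, which is the first claim.

Now fix $u$. If $\sigma<\tau$, a fatal claim has arrived by time $\sigma$. The probability of a fatal claim in $[0,T]$ is $O(Tq^2)=o(q)$. By (\ref{late}) and the Markov property at $T$,
\[
\P_u(T<\sigma<e_q)\le(1+o(1))\P_u(\tau>T)\,mq/\mu+o(q).
\]
Thus $\{\sigma>T\}$ contributes at most $\varphi(u)m+o(1)$ to the expectation in (\ref{Vb}), and $\{\sigma\le T,\sigma<\tau\}$ contributes $o(1)$. On $\{\sigma=\tau\le T\}$ we have $Y(\sigma)\le X(\tau)\wedge b$. By (\ref{g}) this event contributes at most
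\[
\E_u[e^{-q\tau}g(X(\tau)\wedge b);\tau<\infty]\le\psi(u)G'-\E_u[\mu\tau-\bar X(\tau);\tau<\infty]+o(1).
\]
Since $g(u)\ge G'+\bar u$, the second claim follows.
\end{proof}

From a fixed $u$ one can sometimes do better by a constant, because some reserves have no influence on survival. For $x\ge0$ let
\[
z_i(x)=\max\{h\ge0:\varphi(x-h\mathbf e_i)=\varphi(x)\},
\]
where $\mathbf e_i$ is the $i$th unit vector. The maximum exists because $\varphi$ is a distribution function that is positive exactly on $[0,\infty)^n$. Define
\[
L_i^0(t)=\sup\{z_i(X(s)):s\text{ rational},\ 0\le s<t\wedge\tau\},\qquad\sup\emptyset=0 .
\]
This process does not depend on $q$. It is zero for independent portfolios. In model (\ref{prop}) with a positive claim density it equals $((u_1-u_2+dt)^+,0)$ for $0<t\le\tau$, which is the payment of the excess $X_1-X_2$ found in \cite[Prop.~4.1]{AMP}.

\begin{Thm}\label{T2}
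Assume (\ref{C}), use the weights (\ref{w}), and let $q\downarrow0$.
\begin{enumerate}
\item[(i)] $\Gamma=G+o(1)$.
\item[(ii)] For each fixed $u\ge0$,
\[
V(u)=\bar u+\varphi(u)G+\E_u[\mu\tau-\bar X(\tau)+\bar L^0(\tau);\tau<\infty]+o(1),
\]
and the strategy $L^b\vee L^0$ has value $V(u)-o(1)$.
\item[(iii)] If $u$ is fixed and the strategies $L=L^{(q)}$ satisfy $V_L(u)=V(u)-o(1)$, then $D_\varepsilon(L)\to0$ for every $\varepsilon>0$.
\end{enumerate}
\end{Thm}

\begin{proof}
Part (i) follows from Theorem \ref{T1} and Lemma \ref{Lb}. Denote the expression in (ii), without its error term, by $W$.

{\bf Step 1: the strategy $L^b\vee L^0$ earns at least $W-o(1)$.}
Fix $i$ and a rational $s$. By the definition of $z_i$, with probability zero we have both $\tau=\infty$ and $X_i(t)<z_i(X(s))$ for some $t\ge s$. Suppose that, with positive probability, $X_i$ falls below $z_i(X(s))$ during $[s,\tau)$. From that moment $X$ survives forever with probability at least $\varphi(0)$, a contradiction. Hence $X-L^0\ge0$ on $[0,\tau)$ a.s.

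It follows that $L^b\vee L^0$ is a strategy with the same ruin time as $L^b$. Its value exceeds that of $L^b$ by at least $\E[e^{-q\tau}\bar L^0(\tau);\tau<\infty,L^b(\tau)=0]$, which tends to $\E[\bar L^0(\tau);\tau<\infty]$. Now apply Lemma \ref{Lb}.

{\bf Step 2: good strategies rarely cause early ruin.}
Let $L=L^{(q)}$ satisfy $V_L(u)\ge V(u)-1$, and freeze $L$ after $\sigma$. Put $\pi=\P(\sigma\le T,\sigma<\tau)$. We have $\sigma\le\tau$, and $\P(\sigma\le T,\tau=\infty)\ge\varphi(0)\pi$ by the strong Markov property. So
\[
\E[e^{-q\sigma};\sigma\le T]\ge\E[e^{-q\tau};\tau\le T]+e^{-qT}\varphi(0)\pi .
\]
Insert this into (\ref{main}) with $t_0=T$, and use (\ref{late}) and (\ref{deficit}). For small $q$ we get
\begin{equation}\label{up}
\begin{split}
V_L(u)\le{}&\bar u+\varphi(u)G+\mu\E[\tau;\tau<\infty]-\E[e^{-q\tau}\bar Y(\tau);\sigma=\tau\le T]\\
&-\frac{\mu\varphi(0)}{2q}\,\pi-\kappa D_\varepsilon(L)+o(1).
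\end{split}
\end{equation}
On $\{\sigma=\tau<\infty\}$ we have the integrable bounds $-\bar S(\tau)\le\bar Y(\tau)\le\bar u+\bar c\tau$. Comparing (\ref{up}) with Step 1 therefore gives $\pi=O(q)$.

{\bf Step 3: payments before early ruin.}
Fix $s$. Suppose that $\sigma>s$, and that the increments of $X$ after $s$ lead to ruin from $Y(s)$ within time $T-s$, but never from $X(s)$. Then $\sigma\le T$ and $\tau=\infty$. Hence
\[
\E[\varphi(X(s))-\varphi(X(s)-L(s));\sigma>s]\le\pi+ne^{-\gamma(T-s)}\to0 .
\]
Also $\P(\sigma\le s<\tau)\le\pi$. For $\delta>0$ the variable $\varphi(X(s))-\varphi(X(s)-(z_i(X(s))+\delta)\mathbf e_i)$ is positive on $\{\tau>s\}$ and does not depend on $q$. It follows that
\[
\P(L_i(s)>z_i(X(s))+\delta,\ \tau>s)\to0 .
\]
Taking rational $s\downarrow t$, we get $\P(L_i(t)>L_i^0(t+)+\delta,\tau>t)\to0$ for all $t$ and $\delta$. The processes $L$ and $L^0$ are predictable, and $\tau$ is a claim epoch. So for each $t_1$ the compensation formula gives
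\[
\P(L_i(\tau)>L_i^0(\tau)+\delta,\ \tau\le t_1)\le\lambda\int_0^{t_1}\P(L_i(t)>L_i^0(t+)+\delta,\ \tau>t)\,dt\to0 .
\]
By the integrable bounds of Step 2,
\[
\liminf\E[e^{-q\tau}\bar Y(\tau);\sigma=\tau\le T]\ge\E[\bar X(\tau)-\bar L^0(\tau);\tau<\infty].
\]
Now (\ref{up}) gives $V_L(u)\le W-\kappa D_\varepsilon(L)+o(1)$. With Step 1 this proves (ii) and (iii).
\end{proof}

The value $V(u)$ does depend on the joint law of the claims, through $\varphi(u)$ and the constant term. Both are determined by the uncontrolled process. Note also that independent companies should not use their stand-alone barriers. Comparison with the case $n=1$ shows that $b_i$ is higher by $R_i^{-1}\log(\mu/\mu_i)$, since the ruin of one company ends the income of all.

\section{The impulse control scheme}\label{sec:impulse}

Consider model (\ref{prop}), write $U$ for the common claim, and let $s^2=\lambda\E U^2$. In the scheme of \cite[Sec.~4]{CP} the companies start at $u$ and pay out their premiums until a claim arrives. They then pay nothing until the second company is back at $u_2$, which takes a time $\zeta$. At that moment the first company pays its excess $d\zeta$, and the cycle restarts. Let $V^{\rm imp}(u)$ be the value of this scheme without transaction costs. Since $u$ is both its parameter and its initial capital, we compare $\sup_u(V^{\rm imp}(u)-\bar u)$ with $\Gamma$.

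We define $\zeta$ ignoring ruin. It is unbounded, has a finite exponential moment, and satisfies
\begin{equation}\label{zeta}
\lambda\E e^{-x\zeta}=\lambda\E e^{-\Phi_2(x)U}=\lambda+x-c_2\Phi_2(x),\qquad x\ge0 .
\end{equation}
Let $E$ be the event that ruin occurs in the first cycle, and $p(u)=\P(E)$. The strong Markov property gives $\E\psi(u_1-U,u_2-U)=p(u)+\E[\psi(u_1+d\zeta,u_2);E^{\rm c}]$. Hence
\begin{equation}\label{pu}
(1-\psi(u))\,p(u)\le\E\psi(u_1-U,u_2-U)-\E\psi(u_1+d\zeta,u_2)\le p(u).
\end{equation}

\begin{Thm}\label{T3}
In model (\ref{prop}) under (\ref{C}), the loss $\Gamma-\sup_u(V^{\rm imp}(u)-\bar u)$ converges as $q\downarrow0$ to
\[
\Delta=\frac{d^2s^2}{2\mu_1\mu_2^2}+\Delta_1,\qquad\text{where}\quad\Delta_1=\frac1{R_1}\log\frac{\mu_2\,(R_1+\Phi_2(dR_1))}{\mu_1R_1}.
\]
Moreover $\Delta>0$.
\end{Thm}

\begin{proof}
Let $\zeta'$ be the length of the first cycle, including the wait for the claim. The renewal argument of \cite{CP} gives $V^{\rm imp}(u)=(A_0-A_1)/(1-P_0+P_1)$, where by (\ref{zeta})
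\[
A_0=\frac{c_1+c_2}{\lambda+q}+d\,\E[\zeta e^{-q\zeta'}]=\frac{c_2(2+d\Phi_2')}{\lambda+q},\qquad P_0=\E e^{-q\zeta'}=1-\frac{c_2\Phi_2}{\lambda+q},
\]
and $A_1=d\,\E[\zeta e^{-q\zeta'};E]$, $P_1=\E[e^{-q\zeta'};E]$. Splitting at $\zeta'=T$ shows that, uniformly in $u$,
\[
A_1=O(T)p(u)+o(q^2),\qquad P_1=(1+o(1))p(u)+o(q^2).
\]
By (\ref{Phi}),
\[
g_0:=\frac{A_0}{1-P_0}=\frac\mu q+\frac{s^2}{\mu_2}-\frac{ds^2}{2\mu_2^2}+o(1).
\]

If $p(u)\ge q^{3/2}$, then $V^{\rm imp}(u)\le\mu/q-{\rm const}\cdot q^{-1/2}$, which is below the value found next. For the other $u$ we have, uniformly,
\[
V^{\rm imp}(u)=g_0-(1+o(1))\frac{\mu\mu_2}{q^2}\cdot\frac{\lambda p(u)}{c_2}+o(1).
\]
For these $u$ also $\min_iu_i\to\infty$, since a quick run of claims ruins a company with bounded reserves with probability bounded away from zero. By Lemma \ref{Lruin} and the union bound, $\psi(y)\sim\sum_iC_ie^{-R_iy_i}$ as $\min_iy_i\to\infty$. So (\ref{pu}), (\ref{zeta}) and dominated convergence give
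\[
\frac{\lambda p(u)}{c_2}\sim C_1(R_1+\Phi_2(dR_1))e^{-R_1u_1}+C_2R_2e^{-R_2u_2}.
\]
The function $x+Ke^{-Rx}$ is smallest at $x_0=R^{-1}\log(KR)$, where it equals $x_0+1/R$. Therefore
\[
\sup_u(V^{\rm imp}(u)-\bar u)=g_0-\bar b-\Delta_1-\frac1{R_1}-\frac1{R_2}+o(1),
\]
and $u=(b_1+\Delta_1,b_2)$ achieves this up to $o(1)$. Subtracting from $\Gamma=G+o(1)$ gives $\Delta$.

For this $u$ we have $\P(\sigma<e_q)\to0$. If ruin is ignored, $Y_1-u_1$ is a regenerative process whose law does not depend on $q$. When $\zeta>1$, it is at least $d\zeta-c_1$ during the last unit of time of the cycle. Since $\zeta$ is unbounded, $\liminf\P(Y_1(e_q)>b_1+1,e_q<\sigma)>0$. Theorem \ref{T1} with $\varepsilon=1$ now gives $\Delta>0$.
\end{proof}

The numerical example of \cite{CP} has $c_1=4$, $c_2=3$, $\lambda=1$ and exponential claims of mean $1/2$. There $R_1=7/4$ and $\Phi_2(7/4)=2/3$, so
\[
\Delta=\frac2{175}+\frac47\log\frac{145}{147}\approx0.0036 .
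\]
For these parameters and small $q$ the scheme can hardly be improved. On the other hand, $\Delta\to\infty$ when $\mu_2\downarrow0$ with $c_1$ fixed.

\section{Two cases in which dependence matters}\label{sec:dep}

\subsection{Nearly equal premium rates}

For common claims, (\ref{w}) gives $w_i=1/2$ if $d=0$, but $w_i=1$ for every $d>0$. We now resolve this jump. Fix $c_2$ satisfying (\ref{C}), write $R,v,C$ for $R_2,v_2,C_2$, and let $\chi^2=\lambda\E[U^2e^{RU}]$. Let $\mathcal N$ be the standard normal distribution function.

\begin{Thm}\label{T4}
In model (\ref{prop}) let $d=d(q)>0$ satisfy $d\to0$ and $d\sqrt{\log(1/q)}\to\xi\in[0,\infty]$. Define $b$ and $G$ by (\ref{b}), with $c_1=c_2+d$ and
\[
w_1=w_2=w:=\mathcal N\Big(\xi\chi\sqrt{R/(2v^3)}\Big)\in[\tfrac12,1].
\]
Then $\Gamma=G+o(1)$ and $V_{L^b}(b)-\bar b=G+o(1)$. If $V_L(u)-\bar u=\Gamma-o(1)$ for some $u=u^{(q)}$ and $L=L^{(q)}$, then $D_\varepsilon(L)\to0$ for every $\varepsilon>0$. For independent portfolios with the same marginal laws, the same statements hold with $w=1$.
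\end{Thm}

Thus dependence lowers both barriers by $R^{-1}\log(1/w)+o(1)$ and raises $\Gamma$ by twice that amount. The effect vanishes if and only if $\xi=\infty$. The transition resembles the one found by H\"usler and Reiss \cite{HR} for Gaussian maxima. Step 3 below combines the crossing-time decomposition of \cite{APP} with the idea of Segerdahl's normal approximation \cite{Seg}.

\begin{proof}
By Theorem \ref{T1} and the proof of Lemma \ref{Lb}, it suffices to check two things: (\ref{H}) uniformly for $y_i\ge b_i-2\ell^{2/3}$, and (\ref{suff}), where now $m\to2/R$.

{\bf Step 1: $h_1(x)\to C$ as $x\to\infty$ and $d\to0$ jointly.}
For $x\ge x_0$ the strong Markov property gives $h_1(x)=\E^{\Q_1}h_1(x_0-J)$, where $J$ is the overshoot of $X_1$ below $x_0$. Under $\Q_1$ the descending ladder heights $Z$ have density $\lambda c_1^{-1}e^{R_1z}\P(U>z)$. Lorden's inequality \cite{Lor}, $\E J\le\E Z^2/\E Z$, therefore bounds $\E^{\Q_1}J$ uniformly in $x$, $x_0$ and small $d$. By the Pollaczek--Khinchine formula, $h_1\to h_2$ uniformly on $[0,x_0]$. Hence
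\[
\limsup_{d\to0}\sup_{x\ge x_0}|h_1(x)-C|\le\sup_{x\ge x_0/2}|h_2(x)-C|+{\rm const}/x_0 ,
\]
and we let $x_0\to\infty$.

Consequently (\ref{fatal}) holds for both companies, which gives (\ref{suff}) whenever $w=1$. For independent portfolios $\psi=\psi_1+\psi_2-\psi_1\psi_2$, so (\ref{H}) holds too, and that case is settled.

{\bf Step 2: proof of (\ref{H}).}
Let $\Lambda(r)=\lambda(\E e^{rU}-1)$, $\nu_i=\Lambda'(R_i)$ and $\nu=(\nu_1+\nu_2)/2$. From $\Lambda(R_i)=c_iR_i$ we get $R_1-R_2\sim dR/v$, and so $\nu_1-\nu_2\sim\chi^2dR/v$. Under $\Q_i$ the common claim total $S(t)$ has mean $\nu_it$ and variance $\Lambda''(R_i)t\sim\chi^2t$. Let $t\sim2\vartheta\ell/(Rv)$ with $\vartheta>0$, and $y_*=\nu t+o(\sqrt\ell)$. By the Berry--Esseen theorem,
\begin{equation}\label{clt}
\Q_1(S(t)>y_*)\ \text{ and }\ \Q_2(S(t)\le y_*)\ \text{ both tend to }\ \mathcal N\Big(\xi\chi\sqrt{\vartheta R/(2v^3)}\Big).
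\end{equation}
Take $\vartheta<1$. Since $b_i\sim2\ell/R$ and $X_i$ has drift $-v_i$ under $\Q_i$, we have $X_i(t)\to\infty$ in $\Q_i$-probability, uniformly in the starting points considered. Apply (\ref{tilt}) to $\{S(t)>\nu t\}$ for $i=1$ and to its complement for $i=2$. Add the two bounds, use Step 1, and let $\vartheta\uparrow1$. This proves (\ref{H}), and completes the case $\xi=\infty$. From now on $\xi<\infty$.

{\bf Step 3: a matching bound near $b$.}
Fix $x\ge0$, start $X$ from $y=(b_1-x,b_2-x)$, and let $t=(b_2-b_1)/d$. The constants in (\ref{b}) are smooth in $c_1$, so $R_1b_1-R_2b_2=O(d)$ and $t\sim2\ell/(Rv)$. We have $X_1\le X_2$ before $t$, and $X_2\le X_1$ afterwards. Hence
\[
\psi(y)\le\psi_1(y_1)-\P_y(t<\tau_1<\infty)+\P_y(t<\tau_2<\infty).
\]
Here $X_1(t)=X_2(t)=y_*-S(t)$ with $y_*=y_i+c_it$, and
\[
(R_1-R_2)y_*=R_1y_1-R_2y_2+(\Lambda(R_1)-\Lambda(R_2))t .
\]
The trapezoidal rule gives $y_*=\nu t+O(1+d^2t)=\nu t+O(1)$. So (\ref{clt}) applies with $\vartheta=1$, and it also shows that $\Q_i(|X_i(t)|\le\ell^{1/4})\to0$. By time reversal, and because $e^{R_iX_i}$ is a $\Q_i$-martingale, $\Q_i(X_i(t)-\inf_{s\le t}X_i(s)>z)\le e^{-R_iz}$. With Step 1 these facts give
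\[
e^{R_iy_i}\P_y(t<\tau_i<\infty)=\E_y^{\Q_i}[h_i(X_i(t));\tau_i>t]=C\,\Q_i(S(t)\le y_*)+o(1).
\]
The limit is $C(1-w)$ for $i=1$ and $Cw$ for $i=2$. Therefore
\begin{equation}\label{near}
\psi(b_1-x,b_2-x)\le(1+o(1))\,\omega e^{Rx},\qquad\omega:=2wCe^{-Rb_2}=\frac{2q^2}{\mu\mu_2R^2}.
\end{equation}

{\bf Step 4: proof of (\ref{suff}).}
By (\ref{near}), with domination provided by (\ref{CL}) and (\ref{C}), we have $\E\psi(b_1-U,b_2-U)\le(1+o(1))\omega\E e^{RU}$. By (\ref{H}), $\E\psi(b_1+d\zeta,b_2)\ge(1-o(1))\omega$. So (\ref{pu}) yields $\lambda p(b)\le(1+o(1))c_2R\omega$.

Run $L^b$ from $b$. As $c_1>c_2$, we have $Y_1=b_1$ whenever $Y_2=b_2$. Consider the excursion of $Y_2$ below $b_2$ in which ruin occurs. Either no dividend was paid in this excursion before ruin, or a claim fatal for the first company arrived when $Y_1=b_1$ and $Y_2<b_2$. The expected time spent in the latter state before $e_q$ is $1/(c_1\Phi_1)-1/(c_2\Phi_2)=o(1/q)$, and $p_1=O(q^2)$. Thus
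\[
\P_b(\sigma<e_q)\le\frac{\lambda p(b)}{c_2\Phi_2}+o(q)\le(1+o(1))\frac{2q}{\mu R}.\qedhere
\]
\end{proof}

\subsection{Heavy tails}\label{sec:heavy}

Without (\ref{C}), dependence can change even the leading order of the cost $\mu/q-\Gamma$.

\begin{prop}
Let two companies have fixed premium rates $c_1>c_2>\lambda\E U$. Suppose each receives claims at rate $\lambda$ with $\P(U>x)\sim x^{-\alpha}$, where $\alpha>2$. Put $j=1$ if the claims are common and $j=2$ if the portfolios are independent. Then, as $q\downarrow0$,
\[
\frac\mu q-\Gamma\sim\min_{x>0}\Big(2x+\frac{j\lambda\mu}{q^2x^\alpha}\Big)=2\Big(1+\frac1\alpha\Big)\Big(\frac{j\alpha\lambda\mu}{2q^2}\Big)^{1/(\alpha+1)}.
\]
\end{prop}

\begin{proof}
Start both companies at the minimizing $x$ and reflect them there. For common claims $Y_1\ge Y_2$, so only the second company needs to be counted. The probability $p_i$ of a fatal claim is the tail at $x$ of the maximal workload in an $M/G/1$ busy period. For regularly varying claims this tail is asymptotic to $\P(U>x)$ times the mean number $c_i/\mu_i$ of claims in the period \cite{Asm}. Counting fatal claims as in Lemma \ref{Lb} gives $\P(\sigma<e_q)\le(1+o(1))j\lambda x^{-\alpha}/q$. Since $1/\Phi_i=\mu_i/q+O(1)$, formula (\ref{Vb}) gives the upper bound on the cost.

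Conversely, fix $\delta\in(0,\mu)$, and use (\ref{deficit}) with $\delta/q$ in place of $\ell^2$. Its last term is then $O(q^{\alpha-2})=o(1)$. Identity (\ref{cost}) holds with $B=0$ and $G=\mu/q$, so the cost of any strategy is at least
\[
\E[\bar Y(e_q);e_q<\sigma]+\frac{\mu-\delta}q\P(\sigma<e_q)-o(1)=\E\Big[\bar Y(e_q)+\frac{\mu-\delta}{q^2}k(Y(e_q));e_q<\sigma\Big]-o(1).
\]
Here the ruin intensity $k(y)$ is $\lambda\P(U>y_1\wedge y_2)$ for $j=1$, and $\lambda\P(U>y_1)+\lambda\P(U>y_2)$ for $j=2$. A cost of $o(1/q)$ forces $\P(e_q<\sigma)\to1$. Minimizing the integrand over $y\ge0$ and letting $\delta\downarrow0$ gives the lower bound.
\end{proof}

\section{Conclusions}\label{sec:concl}

Under Cram\'er's condition and as $q\downarrow0$, the dividend problem for several companies stopped at the first ruin has an explicit solution up to $o(1)$. Each company uses a constant barrier and also pays out any reserves that do not affect survival. Apart from exactly proportional companies, the barriers are coupled only through the total profit rate $\mu$. The reason is that ruin from high reserves follows a different tilted law for each company, so the ruin events are nearly disjoint even when all claims are common. This separation fails for heavy tails, and for common claims with premium rates within $O(1/\sqrt{\log(1/q)})$ of each other.

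Our results are asymptotic, and we give no rate for the error terms. Theorem \ref{T4} shows that the convergence is not uniform in the premium rates. We also do not describe the exactly optimal payments in the rare states where one reserve is far below its barrier. The rate of convergence and the shape of the payment region in those states remain open.

\end{document}
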